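\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage{hyperref}

\DeclareMathOperator{\err}{\mathsf{err}}
\DeclareMathOperator{\tv}{\mathsf{TV}}
\DeclareMathOperator{\law}{\mathsf{law}}
\DeclareMathOperator{\rim}{\mathsf{rim}}
\newcommand{\tvr}{\tv^{\mathrm{rand}}}
\newcommand{\tvd}{\tv^{\mathrm{det}}}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb P}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{Classifier-independent Lower-Bounds via Shrinking and Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
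We give an elementary proof of the main theorem of \citet{dohmatob2020}, which
bounds the adversarial Bayes-optimal error from below by the ordinary
Bayes-optimal error on attacked data. Its hard part says that, for data with
densities, deterministic attacks are as strong as randomized ones. The existing
proof rests on the existence of optimal maps for the $\infty$-Wasserstein
distance. We remove this ingredient. (1) In $\mathbb R^m$ with any norm, we shrink
a coupling of the two classes by a factor close to $1$, and spend the budget thus
saved on rounding the coupling to a pair of maps. This uses only the intermediate
value theorem and the continuity of dilations in $L^1$. (2) On other feature
spaces, a short separation argument takes the place of shrinking. This covers
Riemannian volumes, doubling measures, and Gaussian measures on Banach spaces.
\end{abstract}

\section{Introduction}
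\subsection{Context}
An attacker who can move each example by $\eps/2$ can take two examples of
different classes, at most $\eps$ apart, and send both to their midpoint. Every
classifier then gets one of the two wrong. So every coupling of the
class-conditional distributions gives a lower-bound on the adversarial error.

This attack is randomized: where an example goes depends on the partner drawn for
it. The theorem on adversarially augmented data of \citet[Section
3.3]{dohmatob2020} says that such midpoint attacks are optimal among randomized
attacks, and that deterministic attacks achieve the same value when the classes
have densities. In this manuscript, we prove that theorem from textbook measure
theory and analysis.

\subsection{Overview of related works}
\paragraph{Classifier-independent bounds.}
The lower-bound on adversarial error by a transport cost is due to
\citet{bhagoji2019} and \citet{pydi2019}. The cost is the perturbed variation of
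\citet{harel2015}. \citet{dohmatob2020} identifies it with the smallest
total-variation between randomly attacked distributions, using partial couplings,
midpoints and gluing. \citet{pydi2022} develop this identity into a minimax
theorem. These are the easy parts of the theorem. We shorten their proofs, but the
ideas are those of the works just cited.

\paragraph{From plans to maps.}
For deterministic attacks, the only proof we know is that of
\citet{dohmatob2020}, which invokes the existence of an optimal map for the
$W_\infty$ distance. This is a theorem of \citet{champion2008} for the Euclidean
norm, extended to classes of strictly quasiconvex costs by \citet{jylha2015} and
\citet{brizzi2023}. To prove it, one takes a limit of $L^p$-optimal plans as
$p\to\infty$, shows that the limit is infinitely cyclically monotone, and studies
cones at density points to see that it lies on a graph. \citet{jimenez2012} go
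through a constrained quadratic transport problem instead. Our proof uses no
optimal plan or map, and no strict convexity.

Splitting small cells is the standard way to approximate a plan by a map when the
cost is continuous \citep{ambrosio2003,pratelli2007}, and we borrow it. On its own
it is not enough, because it overshoots the attacker's budget. Our observation is
that densities let us first make room for the overshoot, at an arbitrarily small
price in total-variation.

\paragraph{Open versus closed balls.}
Making room amounts to replacing $d\le\eps$ by $d<\eps$. The analogous question on
the classifier's side has been studied. \citet{pydi2022} show by porosity that the
open and closed $\eps$-neighborhoods of a set in $\mathbb R^m$ differ by a null
set, an idea we reuse in Lemma \ref{lm:rims}. \citet{trillos2023} compare the
open-ball and closed-ball models, and Corollary \ref{cor:generic} is in the spirit
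of their results.

\subsection{Summary of our main contributions}
\begin{itemize}
\item In section \ref{sec:main}, we prove a rounding lemma and state the theorem.
  For Lebesgue densities, the hard part of the theorem follows by applying the
  lemma to $(\lambda X_1,\lambda X_2)$ with $\lambda\uparrow1$. Lemma
  \ref{lm:round} and section \ref{subsec:shrink} are the whole replacement for the
  $W_\infty$ theory.
\item In section \ref{sec:general}, we treat feature spaces beyond $\mathbb R^m$,
  where the existence theorems above do not apply. We also show that the measure
  with respect to which densities are taken cannot be arbitrary.
\item In appendix \ref{app:proof}, we assemble the proof of the theorem. It needs
  neither partial couplings nor the Kantorovich duality theorem.
\end{itemize}

\section{Preliminaries}
\subsection{Classification framework}
The feature space $\X$ is a Polish space with at least two points, and $d$ is a
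distance inducing its topology. The open ball is written $B(x,\rho)$. There are
two equally likely labels, with class-conditional distributions $P^1$ and $P^2$.
These are Borel \emph{probability} measures, which is the normalization used in
the proof in \citet{dohmatob2020}. A classifier is a Borel map $h:\X\to\{1,2\}$.
We assume throughout the following hypothesis of the theorem.

\begin{cond}[Measurable midpoints]
\label{cond:mm}
For each Borel probability measure $\gamma$ on $\X^2$, some $\gamma$-measurable
map $\eta:\X^2\to\X$ satisfies $d(x,\eta(x,y))=d(y,\eta(x,y))=d(x,y)/2$ for all
$x,y$.
\end{cond}

The total-variation distance is $\tv(Q,Q'):=\sup_A\,(Q(A)-Q'(A))$, over Borel sets
$A$. It does not increase when both measures are pushed forward by the same map.
If $Z\sim Q$ and $Z'\sim Q'$, then $\tv(Q,Q')\le\Prob(Z\ne Z')$. Equality holds
for a \emph{maximal coupling}, which puts the common part $Q\wedge Q'$ on the
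diagonal.

\subsection{Models of adversarial attack}
A \emph{deterministic attack} of budget $r$ is a Borel map $a:\X\to\X$ with
$d(x,a(x))\le r$ for every $x$. A \emph{randomized attack} of budget $r$ on class
$k$ is a random pair $(X_k,Z_k)$ with $X_k\sim P^k$ and $d(X_k,Z_k)\le r$ almost
surely.

\paragraph{Adversarial Bayes-optimal error.}
For a classifier $h$, let $E_r^{h,k}$ be the set of $x$ such that $h(z)\ne k$ for
some $z$ with $d(x,z)\le r$. As a projection of a Borel set, it is measurable for
the completion of $P^k$. Put
\[
\err_r(h):=\tfrac12P^1(E_r^{h,1})+\tfrac12P^2(E_r^{h,2}),\qquad
\err_r^*:=\inf_h\err_r(h).
\]

\section{An elementary characterization of adversarial vulnerability}
\label{sec:main}
\subsection{Three adversarial total-variations}
\begin{df}
For $\eps\ge0$, let
\begin{align*}
\tv_\eps&:=\inf\ \Prob(d(X_1,X_2)>\eps)
  &&\text{over couplings $(X_1,X_2)$ of $P^1$ and $P^2$},\\
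\tvr_\eps&:=\inf\ \tv(\law Z_1,\law Z_2)
  &&\text{over randomized attacks $(X_k,Z_k)$ of budget $\eps/2$},\\
\tvd_\eps&:=\inf\ \tv({a_1}_\#P^1,{a_2}_\#P^2)
  &&\text{over deterministic attacks $a_1,a_2$ of budget $\eps/2$}.
\end{align*}
\end{df}
The last two are the quantities $\widetilde{\tv}_\eps(P^1,P^2)$ and
$\widetilde{\widetilde{\tv}}_\eps(P^1,P^2)$ of \citet{dohmatob2020}.

\subsection{Rounding a coupling to a pair of maps}
The next lemma builds the deterministic attacks. Note the sign $\ge$ in its
conclusion, where the definition of $\tv_\eps$ has $>$.

\begin{lm}[Rounding]
\label{lm:round}
Let $\eps>0$, and let $(X_1,X_2)$ be any random pair in $\X^2$ whose marginals
$Q^1,Q^2$ have no atoms. Then
\[
\tvd_\eps\le\Prob(d(X_1,X_2)\ge\eps)+\tv(P^1,Q^1)+\tv(P^2,Q^2).
\]
\end{lm}
\begin{proof}
Fix $0<\delta<\eps/2$. Partition $\X$ into countably many Borel cells $C_i$ of
diameter at most $\delta$, and put $p_{ij}:=\Prob(X_1\in C_i,\,X_2\in C_j)$. Since
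$\sum_jp_{ij}=Q^1(C_i)$ and $\sum_ip_{ij}=Q^2(C_j)$, and there are no atoms, we
can cut the cells into Borel pieces\footnote{An atomless finite measure $Q$ takes
every value in $[0,Q(C)]$ on the Borel subsets of $C$ \citep{sierpinski1922}. Cut
off the pieces one at a time, and add the null remainder to the first piece. For a
density on $\mathbb R^m$, just slide a hyperplane and use the intermediate value
theorem.}
\[
C_i=\bigsqcup_jA_{ij},\qquad C_j=\bigsqcup_iB_{ij},\qquad
Q^1(A_{ij})=Q^2(B_{ij})=p_{ij}.
\]
Call $(i,j)$ \emph{close} if $d(x,y)\le\eps-2\delta$ for some $x\in C_i$ and
$y\in C_j$. In that case let $z_{ij}$ be a midpoint of one such pair. Every point
of $C_i\cup C_j$ is within $\delta+(\eps-2\delta)/2=\eps/2$ of $z_{ij}$. For each
close $(i,j)$, set
\[
a_1:=z_{ij}\text{ on }A_{ij},\qquad a_2:=z_{ij}\text{ on }B_{ij},
\]
and let both maps be the identity elsewhere. They are deterministic attacks of
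budget $\eps/2$. Both ${a_1}_\#Q^1$ and ${a_2}_\#Q^2$ dominate the sum of the
point masses $p_{ij}$ placed at $z_{ij}$, over close $(i,j)$. Hence
\[
\tv({a_1}_\#Q^1,{a_2}_\#Q^2)\le1-\sum_{(i,j)\text{ close}}p_{ij}
\le\Prob(d(X_1,X_2)>\eps-2\delta).
\]
Replacing $Q^k$ by $P^k$ on the left costs at most $\tv(P^k,Q^k)$, by the triangle
inequality. Now let $\delta\downarrow0$.
\end{proof}

\subsection{The main theorem}
\citet{dohmatob2020} takes densities with respect to ``the Borel measure'' on
$\X$, without specifying it. The $W_\infty$ theorem behind that proof concerns
Lebesgue measure on $\mathbb R^m$, and for an arbitrary Borel measure the claim
would be false (Remark \ref{rmk:false}). We therefore name the measure. Besides
Lebesgue measure, we allow the usual choices on the other kinds of feature space
listed in that paper.

\begin{df}[Reference measures]
\label{df:ref}
A Borel measure $\mu$ on $\X$ is a reference measure in each of these cases.
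\begin{itemize}
\item[(L)] $\X$ is a closed convex subset of $\mathbb R^m$ with any norm, and
  $\mu$ is Lebesgue measure.
\item[(D)] $\mu$ is locally doubling: each point has a neighborhood $W$ and
  constants $C,\rho_0>0$ such that
  $0<\mu(B(w,2\rho))\le C\mu(B(w,\rho))<\infty$ for $w\in W$ and $0<\rho<\rho_0$.
  An example is the volume of a complete Riemannian manifold.
\item[(G)] $\X$ is a closed convex subset of a separable Banach space, and $\mu$
  is the restriction to $\X$ of a Gaussian measure with full support.
\end{itemize}
\end{df}

\begin{thm}[\citealp{dohmatob2020}]
\label{thm:main}
Under Condition \ref{cond:mm}, for all $P^1,P^2$ and all $\eps\ge0$,
\begin{equation}
\tv_\eps=\tvr_\eps\le\tvd_\eps,
\label{eq:main}
\end{equation}
with equality if $P^1$ and $P^2$ have densities with respect to a reference
measure. With or without densities,
\begin{equation}
\err^*_\eps\ge\err^*_{\eps/2}\ge\tfrac12(1-\tv_\eps)=\tfrac12(1-\tvr_\eps)
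\ge\tfrac12(1-\tvd_\eps).
\label{eq:err}
\end{equation}
\end{thm}
The proof is assembled in appendix \ref{app:proof}. Its one substantial step is
the inequality $\tvd_\eps\le\tv_\eps$ for $\eps>0$, to which we now turn.

\subsection{Case study: finite-dimensional normed spaces}
\label{subsec:shrink}
\begin{proof}[Proof that $\tvd_\eps\le\tv_\eps$ in case (L), for $\eps>0$]
Translate so that $0\in\X$. Take any coupling $(X_1,X_2)$ of $P^1$ and $P^2$, and
$0<\lambda<1$. If $f_k$ is the density of $X_k$, extended by zero, then
$\lambda X_k$ lies in $\X$ and has density
$f_{k,\lambda}:=\lambda^{-m}f_k(\cdot/\lambda)$. Since
$\|\lambda X_1-\lambda X_2\|\ge\eps$ implies $\|X_1-X_2\|>\eps$, Lemma
\ref{lm:round} applied to $(\lambda X_1,\lambda X_2)$ gives
\[
\tvd_\eps\le\Prob(\|X_1-X_2\|>\eps)
+\tfrac12\|f_{1,\lambda}-f_1\|_{L^1}+\tfrac12\|f_{2,\lambda}-f_2\|_{L^1}.
\]
The last two terms vanish as $\lambda\uparrow1$. Indeed, this is clear for
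continuous functions of compact support, these are dense in $L^1$, and
$f\mapsto\lambda^{-m}f(\cdot/\lambda)$ is a linear isometry of $L^1$. Take the
infimum over couplings.
\end{proof}

\section{Deterministic attacks on general feature spaces}
\label{sec:general}
Nothing in this section is needed for case (L). Fix $\eps>0$.

\subsection{Making room without dilations}
For a nonempty closed set $A\subseteq\X$, define
\[
\rim(A):=\{x\in\X\mid d(x,A)=d(x,y)=\eps\text{ for some }y\in A\}.
\]
A measure has \emph{null rims} if every such set is contained in a Borel set of
measure zero. This property is a substitute for shrinking. The proof separates and
then thresholds, a familiar device for problems with given marginals
\citep{strassen1965}.

\begin{lm}
\label{lm:room}
If $P^1,P^2$ have no atoms and $P^1$ has null rims, then $\tvd_\eps\le\tv_\eps$.
\end{lm}
\begin{proof}
Let $\gamma$ be a coupling of $P^1$ and $P^2$, and $p:=\gamma(d\le\eps)$. We must
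show $\tvd_\eps\le1-p$, so assume $p>0$. Let $\sigma$ be $\gamma$ conditioned on
$\{d\le\eps\}$. Let $K$ be the convex set of probability measures concentrated on
$\{d<\eps\}$ whose marginals have densities with respect to $P^1$ and $P^2$
respectively.

We claim that for every $\delta>0$, some $\tau\in K$ has both marginals within
$\delta$ of those of $\sigma$ in total-variation. Granting this, the probability
measure $\gamma-p\sigma+p\tau$ gives mass $1-p$ to $\{d\ge\eps\}$, and its
marginals are atomless and within $\delta$ of $P^1$ and $P^2$. Lemma
\ref{lm:round} gives $\tvd_\eps\le1-p+2\delta$, as required.

Suppose the claim fails. Apply the Hahn--Banach theorem to the pairs of marginal
densities in $L^1(P^1)\times L^1(P^2)$. After absorbing a constant, we get bounded
Borel functions $\varphi,\psi$ with
\begin{equation}
\int(\varphi(x)-\psi(y))\,\mathrm d\tau\le0<
\int(\varphi(x)-\psi(y))\,\mathrm d\sigma\qquad\text{for all }\tau\in K.
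\label{eq:sep}
\end{equation}
(If $K$ is empty, take $\varphi=1$ and $\psi=0$.) So for some rational $t$, the
sets $U:=\{\varphi>t\}$ and $V:=\{\psi<t\}$ satisfy $\sigma(U\times V)>0$.
Intersect $U$ with the support of $P^1|_U$, and $V$ with the support of $P^2|_V$.
This removes only null sets, so $\sigma(U\times V)>0$ still holds.

No $x\in U$ and $y\in V$ have $d(x,y)<\eps$. Otherwise, for small $\rho$, the
product of $P^1$ conditioned on $U\cap B(x,\rho)$ and $P^2$ conditioned on
$V\cap B(y,\rho)$ would lie in $K$ and violate \eqref{eq:sep}. Hence
$(U\times V)\cap\{d\le\eps\}\subseteq\rim(\overline V)\times\X$. The left side has
positive $\sigma$-measure and the right side is $\sigma$-null, a contradiction.
\end{proof}

To check the hypothesis, we use one classical fact in each of the cases (D) and
(G).
\begin{itemize}
\item \emph{Density theorem} \citep[Section 3.4]{heinonen2015}. If $\mu$ is
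  locally doubling and $F$ is Borel, then
  $\mu(B(x,\rho)\setminus F)/\mu(B(x,\rho))\to0$ as $\rho\downarrow0$, for
  $\mu$-almost every $x\in F$.
\item \emph{Cameron--Martin theorem} \citep[Sections 2.4 and 3.6]{bogachev1998}.
  For a Gaussian measure with full support on a separable Banach space, there is a
  dense linear subspace $H$ such that translations by vectors of $H$ preserve null
  sets.
\end{itemize}

\begin{lm}
\label{lm:rims}
In cases (D) and (G), the measure $\mu$ has no atoms and has null rims.
\end{lm}
\begin{proof}
(D) Let $x\ne y$ and $\rho_n:=2^{-n}d(x,y)$. Put $w_0:=y$, and let $w_{n+1}$ be a
midpoint of $x$ and $w_n$. Then $d(x,w_n)=\rho_n$ and
$d(w_n,y)\le d(x,y)-\rho_n$. So $B(w_n,\rho_n)$ lies in both $B(x,2\rho_n)$ and
$B(y,d(x,y))$, while $B(x,2\rho_n)\subseteq B(w_n,4\rho_n)$. For large $n$,
doubling twice gives
\[
\mu\big(B(x,2\rho_n)\cap B(y,d(x,y))\big)\ge C^{-2}\mu(B(x,2\rho_n)).
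\]
The sets on the left decrease to $\emptyset$, so $\mu(\{x\})=0$. If
$x\in\rim(A)$, take $y\in A$ with $d(x,y)=\eps$. Then $x$ belongs to the closed
set $F:=\{d(\cdot,A)\ge\eps\}$, which misses $B(y,\eps)$. By the display, $x$ lies
in the exceptional null set of the density theorem for $F$.

(G) It suffices to work in the ambient Banach space. An atom could be translated
to uncountably many atoms, so there is none. For $v\in H$, let
\[
R_v:=\{x\mid d(x,A)\ge\eps,\text{ and }d(x+tv,A)<\eps\text{ for all }0<t\le1\}.
\]
This set is Borel, since the condition for all $t\in[1/n,1]$ is open. Its
translates $R_v+tv$, $0\le t\le1$, are pairwise disjoint. So one of them is null,
and hence $R_v$ is null. Now let $x\in\rim(A)$, and take $y\in A$ with
$\|y-x\|=\eps$. From a fixed countable dense subset of $H$, pick $v$ with
$\|y-x-v\|<\eps$. By convexity $\|y-x-tv\|<\eps$ for $0<t\le1$, so $x\in R_v$.
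Thus countably many null sets cover $\rim(A)$.
\end{proof}

\subsection{Densities with respect to an arbitrary measure}
With no link between the measure and the distance, the equality still holds for
most budgets, but not for all.

\begin{cor}
\label{cor:generic}
If $P^1,P^2$ have no atoms, then $\tvd_\eps=\tv_\eps$ for all but countably many
$\eps$.
\end{cor}
\begin{proof}
By \eqref{eq:main} and Lemma \ref{lm:round} with $Q^k=P^k$, we have
$\tv_\eps\le\tvd_\eps\le\tv_s$ whenever $0\le s<\eps$. The monotone function
$s\mapsto\tv_s$ has at most countably many discontinuities.
\end{proof}

\begin{rmk}[Exceptional budgets occur]
\label{rmk:false}
We use the classical three-segment example of optimal transport \citep[Chapter
4]{villani2009}. In the Euclidean plane, let $P^1$ be uniform on
$\{0\}\times[0,1]$ and $P^2$ uniform on $\{-1,1\}\times[0,1]$. Both have densities
with respect to length on the three segments. A horizontal move of random sign
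shows $\tv_1=0$. Given deterministic attacks $a_1,a_2$ of budget $1/2$, the sets
$S_\pm:=\{t\in[0,1]\mid a_1(0,t)=(\pm\frac12,t)\}$ are disjoint. Let
\[
T:=\big((-\tfrac12,\tfrac12)\times\mathbb R\big)\cup
\big(\{\tfrac12\}\times S_+\big)\cup\big(\{-\tfrac12\}\times S_-\big).
\]
Then ${a_1}_\#P^1(T)=1$. But $a_2(\pm1,t)\in T$ forces $t\in S_\pm$, so
${a_2}_\#P^2(T)\le1/2$. Hence $\tvd_1\ge1/2$.
\end{rmk}

\section{Concluding remarks}
Theorem \ref{thm:main} is a statement about infima, and these are stable under
small changes of the data in total-variation. So it is enough to round a nearby
coupling which has some budget to spare, and in $\mathbb R^m$ a dilation supplies
one. The shape of the unit ball plays no role, so $\ell_1$ and $\ell_\infty$
attacks need no extra work. The $W_\infty$ theory, where it applies, also
reproduces the outcome of a given randomized attack exactly by a map. The theorem
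does not assert this, and our argument does not give it.

\appendix
\section{Proof of the main theorem}
\label{app:proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove \eqref{eq:main}, then its equality case, then \eqref{eq:err}.

\textbf{Step 1: $\tv_\eps=\tvr_\eps\le\tvd_\eps$.}
Given a coupling $(X_1,X_2)$, put $Z_1=Z_2:=\eta(X_1,X_2)$ when
$d(X_1,X_2)\le\eps$, and $Z_k:=X_k$ otherwise. These are randomized attacks of
budget $\eps/2$, and
\[
\tv(\law Z_1,\law Z_2)\le\Prob(Z_1\ne Z_2)\le\Prob(d(X_1,X_2)>\eps).
\]
So $\tvr_\eps\le\tv_\eps$. Conversely, given two randomized attacks of budget
$\eps/2$, draw $(Z_1,Z_2)$ from a maximal coupling of the attacked distributions.
Then draw each $X_k$ from its conditional law given $Z_k$ under the $k$th attack,
which exists because $\X$ is Polish. Now $X_k\sim P^k$, and $Z_1=Z_2$ implies
$d(X_1,X_2)\le\eps$ almost surely. Thus
\[
\tv_\eps\le\Prob(Z_1\ne Z_2)=\tv(\law Z_1,\law Z_2),
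\]
and $\tv_\eps\le\tvr_\eps$. Finally, the choice $Z_k:=a_k(X_k)$ shows
$\tvr_\eps\le\tvd_\eps$.

\textbf{Step 2: $\tvd_\eps\le\tv_\eps$ when there are densities.}
For $\eps=0$, both sides equal $\tv(P^1,P^2)$. For $\eps>0$, case (L) is section
\ref{subsec:shrink}. In cases (D) and (G), the measures $P^k\ll\mu$ have no atoms
and have null rims by Lemma \ref{lm:rims}, so Lemma \ref{lm:room} applies.

\textbf{Step 3: the bound on the error.}
Take a classifier $h$ and a coupling $(X_1,X_2)$. If $d(X_1,X_2)\le\eps$, a
midpoint $z$ is within $\eps/2$ of both points, and $h(z)\ne1$ or $h(z)\ne2$. So
$X_1\in E^{h,1}_{\eps/2}$ or $X_2\in E^{h,2}_{\eps/2}$, and a union bound gives
\[
\Prob(d(X_1,X_2)\le\eps)\le2\err_{\eps/2}(h).
\]
Optimizing over $h$ and the coupling yields $1-\tv_\eps\le2\err^*_{\eps/2}$. The
rest of \eqref{eq:err} follows from Step 1 and the fact that $\err_r^*$ is
nondecreasing in $r$.
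\end{proof}

\end{document}
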